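\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{The Black-Box Complexity of Robustly Stable State Estimation for Exponentially Detectable Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moving horizon estimation (MHE) is robustly stable for exponentially detectable systems when its nonconvex program is solved nearly to global optimality. How much computation stability itself demands has remained open. This work settles the question, up to polynomial factors, for estimators that access the model by pointwise evaluation. We consider globally Lipschitz systems on $\R^n$ with additive disturbances that are exponentially incrementally input/output-to-state stable with linear gains. The gains and Lipschitz constants define a condition number $\kappa$. First, for $\kappa\ge1$ we construct an MHE that is robustly globally exponentially stable and evaluates the model $\kappa^n$ times per sample, up to a factor polynomial in $n$ when the other constants are fixed. It needs no auxiliary observer, convexity, derivatives or disturbance bound. Second, we prove that the base $\kappa$ is exact if the class allows dynamics with Lipschitz constant $\kappa$. With at most $\kappa^n/(330\,n\ln(4n\kappa))$ evaluations per sample, every estimator diverges exponentially on some smooth system of the class, whose state is unbounded. This holds even if the estimator is randomized, receives derivatives of all orders, starts at the true state, and faces exact measurements and arbitrarily small process disturbances. For $\kappa<1$, one evaluation per sample suffices.
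\end{abstract}

\section{Introduction}

Optimization-based state estimation fits a trajectory of a model to the available measurements. Full information estimation (FIE) uses the whole record, and moving horizon estimation (MHE) uses a window of recent samples. Their stability theory rests on incremental input/output-to-state stability (i-IOSS) \cite{SW}, a notion of nonlinear detectability. Two challenges have guided this theory since the review \cite{RJ}. The first is to prove robust stability under bounded disturbances. The second is to retain stability when the optimization is solved only approximately, with an affordable amount of computation.

The first challenge is now well understood. After the results of \cite{Hu17,Muller}, i-IOSS was shown to be necessary \cite{ART} and sufficient \cite{KM} for the existence of a robustly stable estimator. Its exponential form was shown to give robustly exponentially stable MHE \cite{AR,KM,Schiller,Hu21}.

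Results on the second challenge rely on additional assumptions. Real-time iterations converge locally \cite{Wynn}. The schemes in \cite{SM,SWM} are globally stable for any number of iterations, but require a robustly stable observer to be supplied. The analysis of inexact descent in \cite{Ales25} assumes a convex cost. Other results assume a solver that gets close to the global optimum \cite{ABB,KM}. In particular, Hu \cite[Theorem~3]{Hu17} gave conditions under which it is enough to attain a cost bounded by a $\mathcal K$ function of the optimal cost. He noted that it is unclear whether efficient solvers can deliver near-optimality guarantees, and suggested exploiting the freedom in the choice of this function.

This paper determines how much can be saved by that freedom, or by any other estimator design. We count evaluations of the model and its derivatives, which is how extended and unscented Kalman filters, particle filters and general-purpose nonlinear programming solvers use a model. The systems are globally Lipschitz, have additive disturbances, and are exponentially i-IOSS with linear gains. Their condition number $\kappa$, defined in Section~\ref{sec:problem}, is the factor by which an error in the evaluation points can be amplified into a prediction error. Let $q^*$ be the least number of evaluations per sample with which one estimator is robustly stable on all such systems with $n$ states and given constants. If the Lipschitz bound on the dynamics is at least $\max\{1,\kappa\}$, our main result is
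\begin{equation}\label{eq:law}
\lim_{n\to\infty}(q^*)^{1/n}=\max\{1,\kappa\}.
\end{equation}

There are two contributions behind \eqref{eq:law}. First, we give a solver that approximates the global optimum of an MHE problem with max-type cost to within any prescribed factor. Its number of evaluations is nearly linear in the horizon and is bounded independently of the data. With a suitable factor, it yields a robustly globally exponentially stable MHE at the cost $\kappa^n\,\mathrm{poly}(n)$. Second, we prove a matching lower bound for all estimators. It concerns asymptotic behavior on a single time-invariant system. It therefore cannot be evaded by tolerating a long transient, by revisiting old data, or by learning the model over time.

Several ideas come from earlier work. Discounted max-type costs, and the passage from a window estimate to stability of MHE, follow \cite{Hu17,KM}. Forward dynamic programming over quantized states goes back to \cite{LP}. Covering a shrinking uncertainty set is familiar from estimation under data-rate constraints \cite{MP,LM}, where the limited resource is communication. Hiding a solution in small, sequentially discovered regions is a classical method in oracle complexity \cite{NY,HPV}. Exponential sample sizes are also known to be necessary for the standard particle filter \cite{BBL}. To our knowledge, neither an algorithm-independent bound on the evaluations needed for robust stability nor the threshold \eqref{eq:law} has been established before.

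Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:problem} defines the systems and the computational model. Section~\ref{sec:upper} constructs the MHE. Section~\ref{sec:lower} proves the lower bound and the main theorem. Section~\ref{sec:examples} treats two special cases. Section~\ref{sec:discussion} discusses the scope of the results, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}

The Euclidean norm is $|\cdot|$, and $B(z,r)$ is the closed ball with center $z$ and radius $r$. We write $\boldsymbol x_{i:j}$ for $(x_i,\dots,x_j)$ and set $\|\boldsymbol x_{i:j}\|=\max_{i\le k\le j}|x_k|$. A maximum over an empty set is zero. The first coordinate of $x\in\R^n$ is $x^{(1)}$, and $\mathbf e_1$ is the first unit vector. We use one external result, in the following form.

\begin{lem}[Covering a ball \cite{Rogers,VG}]\label{lem:cover}
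There is an absolute constant $C_0$ with the following property. For all $n\ge1$ and $\varrho\ge1$, there is a set $\cN\subset B(0,1)\subset\R^n$ with $|\cN|\le C_0n^{5/2}\varrho^n$ such that every point of $B(0,1)$ is within distance $1/\varrho$ of $\cN$.
\end{lem}

Rogers' bound is stated for $n\ge9$, and the volume bound $(3\varrho)^n$ covers smaller $n$. The centers can be taken in $B(0,1)$ because projection onto a ball is nonexpansive.

\section{State Estimation with Limited Computation}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t)+w_t,\qquad y_t=h(x_t)+v_t,\qquad t\ge0,
\end{equation}
with $x_t,w_t\in\R^n$ and $y_t,v_t\in\R^p$. The disturbances are unknown, and a prior estimate $\bar x_0$ of $x_0$ is given. Every sequence in $\R^n$ is a state trajectory for a suitable process disturbance.

\begin{defn}[System class]\label{def:class}
Let $\kappa>0$, $L\ge1$, $c\ge1$ and $\lambda\in(0,1)$. The pair $(f,h)$ belongs to $\cS_n(\kappa,L,c,\lambda)$ if $f$ is $L$-Lipschitz, $h$ is $1$-Lipschitz, and there are $\gamma_w,\gamma_v\ge0$ with
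\begin{equation}\label{eq:kappa}
(1+L)\gamma_w+\gamma_v\le\kappa
\end{equation}
such that any two trajectories satisfy, for all $t\ge0$,
\begin{equation}\label{eq:ioss}
|f(x_t)-f(x_t')|\le c\lambda^{t+1}|x_0-x_0'|+\gamma_w\|\boldsymbol w_{0:t-1}-\boldsymbol w'_{0:t-1}\|+\gamma_v\|h(\boldsymbol x_{0:t})-h(\boldsymbol x'_{0:t})\|.
\end{equation}
We call $\kappa$ the \emph{condition number}.
\end{defn}

The normalization of $h$ is a choice of output units. Inequality \eqref{eq:ioss} is exponential i-IOSS with linear gains, written for the one-step prediction. Adding $|w_t-w_t'|$ turns it into a bound on $|x_{t+1}-x_{t+1}'|$. Conversely, multiplying the usual bound on $|x_t-x_t'|$ \cite[Definition~2]{Hu17} by $L$ gives \eqref{eq:ioss} when the gains are linear and the transient is linear in $|x_0-x_0'|$ and exponential in $t$. Thus every globally Lipschitz system \eqref{eq:sys} with this property lies in one of the classes.

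To interpret $\kappa$, move each point of a trajectory by at most $\delta$. This changes the process disturbances by at most $(1+L)\delta$ and the outputs by at most $\delta$. By \eqref{eq:ioss}, discrepancies of this size determine the prediction only to within $\kappa\delta$. A ball of radius $\kappa\delta$ contains about $\kappa^n$ cells of radius $\delta$.

\begin{defn}[Estimator with budget $q$]
An estimator knows $n$, $p$, the constants of the class and $\bar x_0$, and receives $y_t$ at time $t$. It learns about $(f,h)$ by \emph{queries}. A query at $\xi\in\R^n$ returns $f(\xi)$, $h(\xi)$ and all their derivatives at $\xi$ that exist. Queries and estimates are measurable functions of the information received so far and of a random seed. The estimator has \emph{budget} $q$, a positive integer, if there is a constant $q_0$ such that it makes at most $q_0+qt$ queries before issuing $\hat x_t$.
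\end{defn}

Memory and arithmetic are unrestricted, and $q_0$ allows any finite amount of offline work.

\begin{defn}[Robust stability]
An estimator is \emph{robustly globally exponentially stable} (RGES) for a system if there are $C\ge1$ and $\rho\in(0,1)$ such that, for all $x_0$, $\bar x_0$, disturbances and $t$,
\[
|x_t-\hat x_t|\le C\max\Big\{\rho^t|x_0-\bar x_0|,\ \max_{\tau\le t}\rho^{t-\tau}\max\{|w_\tau|,|v_\tau|\}\Big\}.
\]
It has \emph{bounded error} if $\sup_t|x_t-\hat x_t|<\infty$ almost surely for all $x_0$, $\bar x_0$ and all bounded disturbances.
\end{defn}

Robust global asymptotic stability (RGAS), in any of the versions in \cite{RJ,Hu17,KM}, lies between these two properties. For a given class, let $q^*_{\rm b}$ be the least budget of an estimator that has bounded error for every system in the class. Let $q^*_{\rm e}$ be the least budget of a deterministic estimator that is RGES for every system in the class. Clearly $q^*_{\rm b}\le q^*_{\rm e}$.

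\section{Robust Stability of MHE with a Fixed Budget}\label{sec:upper}

Throughout this section, $(f,h)\in\cS_n(\kappa,L,c,\lambda)$ with $\kappa\ge1$. The design parameters are $\eta\in(0,1]$, $\epsilon>0$ and a horizon $T\ge1$. Let $m$ be the least positive integer with $c\lambda^m(6+2L)\le\eta$, and put
\begin{equation}\label{eq:param}
\mu=(1+\eta)^{-1/m},\qquad \bar\kappa=(1+\eta)^2\kappa,\qquad \varrho=\bar\kappa+\frac{2(\bar\kappa+1+L)}{\epsilon}.
\end{equation}
Note that $1/2\le\mu<1$. Let $\cN$ be the set given by Lemma~\ref{lem:cover} for this $\varrho$.

Set $\hat x_0=\bar x_0$. At time $t\ge1$, let $K=\min\{t,T\}-1$ and use the prior $\bar x=\hat x_{t-K-1}$. Relabel the measurements $y_{t-K-1},\dots,y_{t-1}$ as $y_0,\dots,y_K$. The cost of a sequence $\boldsymbol\chi=\boldsymbol\chi_{0:K}$ is
\begin{equation}\label{eq:cost}
V(\boldsymbol\chi)=\max\Big\{\frac c\eta\mu^K|\chi_0-\bar x|,\ \max_{k<K}\mu^{K-k}\frac{|\chi_{k+1}-f(\chi_k)|}{1+L},\ \max_{k\le K}\mu^{K-k}|y_k-h(\chi_k)|\Big\}.
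\end{equation}
The function $V$ is continuous with compact sublevel sets, so it has a minimum $V^*$. The MHE computes an approximate minimizer $\check{\boldsymbol\chi}$ and issues $\hat x_t=f(\check\chi_K)$.

For a level $r\ge0$, write $r_k=r\mu^{k-K}$. A sequence $\boldsymbol\chi_{0:k}$ with $k\le K$ is called \emph{$r$-admissible} if
\begin{equation}\label{eq:adm}
|\chi_0-\bar x|\le\frac\eta c r_0,\qquad |\chi_{j+1}-f(\chi_j)|\le(1+L)r_j\ \ (j<k),\qquad |y_j-h(\chi_j)|\le r_j\ \ (j\le k).
\end{equation}
For $k=K$, this says exactly that $V(\boldsymbol\chi)\le r$. The next lemma shows that all admissible sequences make nearly the same prediction, at every stage of the window.

\begin{lem}[Localization]\label{lem:loc}
If $\boldsymbol\chi_{0:k}$ is $r$-admissible and $\boldsymbol\chi'_{0:k}$ is $r'$-admissible, then
\[
|f(\chi_k)-f(\chi_k')|\le\bar\kappa\,(r_{k+1}+r'_{k+1}).
\]
\end{lem}
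\begin{IEEEproof}
Let $s_i=r_i+r_i'$, so that $s_{i+1}=\mu s_i$. At index $i$, the disturbances of the two sequences differ by at most $(1+L)s_i$, and their outputs differ by at most $s_i$. We use induction on $k$. Put $j=\max\{0,k+1-m\}$. Applying \eqref{eq:ioss} from index $j$ and using \eqref{eq:kappa} gives
\[
|f(\chi_k)-f(\chi_k')|\le c\lambda^{k+1-j}|\chi_j-\chi_j'|+\kappa s_j.
\]
If $j=0$, the first term is at most $\eta s_0\le\eta\kappa s_0$ by \eqref{eq:adm}. If $j\ge1$, the induction hypothesis gives
\[
|\chi_j-\chi'_j|\le\bar\kappa s_j+(1+L)s_{j-1}\le(6+2L)\kappa s_j.
\]
Since $k+1-j=m$ in this case, the first term is again at most $\eta\kappa s_j$. In both cases $s_j\le\mu^{-m}s_{k+1}=(1+\eta)s_{k+1}$, and the claim follows.
\end{IEEEproof}

Hence any one admissible sequence tells us where to look for all the others. This leads to the following \emph{sweep at level $r>0$}, which runs through the stages $k=0,\dots,K$.
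\begin{enumerate}
\item At stage $0$, the candidates are the points of $\bar x+(\eta/c)r_0\,\cN$. At stage $k\ge1$, pick any survivor $z$ of stage $k-1$, and take as candidates the points of $f(z)+\varrho\epsilon r_k\,\cN$.
\item Query every candidate. A candidate $\xi$ survives if $|y_k-h(\xi)|\le(1+\epsilon)r_k$ and, when $k\ge1$, there is a survivor $\xi'$ of stage $k-1$ with $|\xi-f(\xi')|\le(1+L)(1+\epsilon)r_{k-1}$. Record one such $\xi'$ as the predecessor of $\xi$.
\item If some stage has no survivor, the sweep fails. Otherwise it returns a survivor of stage $K$ together with its chain of predecessors.
\end{enumerate}

\begin{lem}[One sweep]\label{lem:sweep}
A sweep makes at most $T|\cN|$ queries. If it succeeds, it returns a sequence of cost at most $(1+\epsilon)r$. If $V^*\le r$, it succeeds.
\end{lem}
\begin{IEEEproof}
The query count is immediate. By construction, the chain ending at any survivor is $(1+\epsilon)r$-admissible, which proves the second claim.

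Now let $V(\boldsymbol\chi)\le r$. We show by induction that each stage $k$ has a survivor $z_k$ with $|z_k-\chi_k|\le\epsilon r_k$. At stage $0$, the point $\chi_0$ lies in $B(\bar x,(\eta/c)r_0)$. Since $\varrho\epsilon\ge1$, some candidate $z_0$ is within $\epsilon r_0$ of it. This candidate survives because $h$ is $1$-Lipschitz.

Let $k\ge1$, and let $z$ be the survivor picked in step 1. Apply Lemma~\ref{lem:loc} to $\boldsymbol\chi_{0:k-1}$ and the chain ending at $z$. As $r_{k-1}\le2r_k$, we get
\[
|\chi_k-f(z)|\le(1+L)r_{k-1}+\bar\kappa(2+\epsilon)r_k\le\varrho\epsilon r_k.
\]
So some candidate $z_k$ is within $\epsilon r_k$ of $\chi_k$. It satisfies $|y_k-h(z_k)|\le(1+\epsilon)r_k$ and
\[
|z_k-f(z_{k-1})|\le\epsilon r_k+(1+L)r_{k-1}+L\epsilon r_{k-1}\le(1+L)(1+\epsilon)r_{k-1}.
\]
Therefore it survives.
\end{IEEEproof}

The right level is unknown, because no bound on the disturbances or the initial error is given. It can be found with a number of sweeps that does not depend on the data. Let $\Lambda=2+4L$, and let $S$ be the least nonnegative integer with $2^S\ln(1+\epsilon)\ge T\ln\Lambda$.

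\begin{thm}[Global approximation of MHE]\label{thm:solver}
Let $(f,h)\in\cS_n(\kappa,L,c,\lambda)$ with $\kappa\ge1$. For any prior and any measurements, a sequence $\check{\boldsymbol\chi}$ with
\begin{equation}\label{eq:approx}
V(\check{\boldsymbol\chi})\le(1+\epsilon)^2V^*,
\end{equation}
together with $f(\check\chi_K)$, can be computed deterministically with at most $T(1+S|\cN|)$ queries. No derivatives are used.
\end{thm}
\begin{IEEEproof}
Simulate $z_0=\bar x$, $z_{k+1}=f(z_k)$, and let $U=V(\boldsymbol z_{0:K})$. This takes at most $T$ queries. We claim that
\begin{equation}\label{eq:bracket}
\Lambda^{-T}U\le V^*\le U.
\end{equation}
Let $\boldsymbol\chi$ be a minimizer and $r=V^*$. Then $|\chi_0-z_0|\le r_0$ and
\[
|\chi_{k+1}-z_{k+1}|\le L|\chi_k-z_k|+(1+L)r_k.
\]
Since $r_k\le2r_{k+1}$, induction gives $|\chi_k-z_k|\le\Lambda^kr_k$. Only the output terms contribute to $U$, so $U\le(1+\Lambda^K)r\le\Lambda^Tr$. This proves \eqref{eq:bracket}.

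If $U=0$, return $\boldsymbol z_{0:K}$. Otherwise set $r^-=\Lambda^{-T}U$ and $r^+=U$, and take $\boldsymbol z_{0:K}$ as the incumbent. Repeat the following step $S$ times. Run a sweep at level $r=\sqrt{r^-r^+}$. If it succeeds, set $r^+=r$ and make its output the incumbent. If it fails, set $r^-=r$.

By Lemma~\ref{lem:sweep}, at all times $r^-\le V^*$ and the incumbent has cost at most $(1+\epsilon)r^+$. Each step halves $\ln(r^+/r^-)$. At the end $r^+\le(1+\epsilon)r^-$, so the incumbent satisfies \eqref{eq:approx}. Its last point has already been queried.
\end{IEEEproof}

Inequality \eqref{eq:approx} is a suboptimality condition of the kind assumed in \cite[Theorem~3]{Hu17} and \cite{KM}, now supplied by an explicit solver. It remains to deduce stability and to choose the parameters.

\begin{thm}[RGES of MHE with a fixed budget]\label{thm:upper}
Let $(f,h)\in\cS_n(\kappa,L,c,\lambda)$ with $\kappa\ge1$, and put $G=1+\bar\kappa\big(1+(1+\epsilon)^2\big)$ and $\rho=\sqrt\mu$. Suppose that
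\begin{equation}\label{eq:horizon}
T\ge\frac{2m\ln(Gc/\eta)}{\ln(1+\eta)}.
\end{equation}
Then the MHE that uses the solver of Theorem~\ref{thm:solver} is RGES, with
\begin{equation}\label{eq:rges}
|x_t-\hat x_t|\le G\max\Big\{\frac c\eta\rho^t|x_0-\bar x_0|,\ \max_{\tau<t}\rho^{t-1-\tau}\max\{|w_\tau|,|v_\tau|\}\Big\}.
\end{equation}
For $\eta=1/n$, $\epsilon=(4+2L)n$ and the least $T$ satisfying \eqref{eq:horizon}, it makes at most
\begin{equation}\label{eq:budget}
C_1\,n^{7/2}\,\ell^3\,\kappa^n,\qquad \ell:=\frac{\ln(8n\kappa cL)}{1-\lambda},
\end{equation}
queries at each time, where $C_1$ is an absolute constant.
\end{thm}
\begin{IEEEproof}
(a) \emph{Stability.} Write $E_t=|x_t-\hat x_t|$, $W_\tau=\max\{|w_\tau|,|v_\tau|\}$ and $T_t=\min\{t,T\}$. For $t\ge1$, let $r$ be the cost of the true trajectory in the current window. By \eqref{eq:cost},
\[
\mu r\le D:=\max\Big\{\frac c\eta\mu^{T_t}E_{t-T_t},\ \max_{t-T_t\le\tau<t}\mu^{t-1-\tau}W_\tau\Big\}.
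\]
The true trajectory is $r$-admissible, and $\check{\boldsymbol\chi}$ is $(1+\epsilon)^2r$-admissible by \eqref{eq:approx}. Lemma~\ref{lem:loc} with $k=K$ yields
\[
E_t\le|w_{t-1}|+\bar\kappa\big(1+(1+\epsilon)^2\big)\mu r\le GD.
\]
Since $\mu\le\rho$, this is \eqref{eq:rges} for $1\le t\le T$. The case $t=0$ is trivial. Condition \eqref{eq:horizon} means that $G(c/\eta)\mu^T\le\rho^T$. For $t>T$ we therefore have
\[
E_t\le\max\Big\{\rho^TE_{t-T},\ G\max_{t-T\le\tau<t}\rho^{t-1-\tau}W_\tau\Big\},
\]
and \eqref{eq:rges} follows by induction.

(b) \emph{Budget.} Since $2(\bar\kappa+1+L)\le(4+2L)\bar\kappa$, the chosen parameters give $\varrho\le(1+1/n)^3\kappa$. Thus $|\cN|\le C_0e^3n^{5/2}\kappa^n$. Next, $m\le2\ell$ and $G\le201\kappa L^2n^2$, so $\ln(Gc/\eta)\le3\ell$. Together with $\ln(1+1/n)\ge1/(2n)$, this gives $T\le25n\ell^2$. Finally, $\Lambda\le(1+\epsilon)^2$ implies $S\le2+\log_2T$, which is at most an absolute constant times $\ell$. Theorem~\ref{thm:solver} now gives \eqref{eq:budget}.
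\end{IEEEproof}

\begin{rem}\label{rem:accuracy}
The choice in \eqref{eq:budget} economizes on queries at the price of a large gain $G$. If $\epsilon$ is kept fixed while $\eta=1/n$, then $G$ is bounded independently of $n$. If moreover $L\le\kappa$, then $\varrho\le\bar\kappa(1+6/\epsilon)$. In that case, solving the MHE problem to within the factor $(1+\epsilon)^2$ multiplies the base of the exponential by at most $1+6/\epsilon$.
\end{rem}

\section{Instability of All Estimators Below the Threshold}\label{sec:lower}

We now show that the factor $\kappa^n$ cannot be avoided.

\begin{thm}[Divergence]\label{thm:lower}
Let $n\ge1$, $\kappa\ge1$ and $\bar w>0$, and consider any estimator with budget
\begin{equation}\label{eq:small}
1\le q\le\frac{\kappa^n}{330\,n\ln(4n\kappa)}.
\end{equation}
Then there are $C^\infty$ maps $f:\R^n\to\R^n$ and $h:\R^n\to\R^2$ with bounded derivatives of every positive order, and a trajectory of \eqref{eq:sys}, with the following properties.
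\begin{enumerate}
\item[a)] The map $h$ is $1$-Lipschitz and $|f(x)-f(x')|\le\kappa|h(x)-h(x')|$ for all $x,x'$. Hence $(f,h)\in\cS_n(\kappa,L,c,\lambda)$ for all $L\ge\kappa$, $c\ge1$ and $\lambda\in(0,1)$.
\item[b)] The prior is exact, $\bar x_0=x_0$, and $v_t=0$ and $|w_t|\le\bar w$ for all $t$.
\item[c)] Almost surely, $|x_t-\hat x_t|\ge(1+1/n)^{t/3}$ for all sufficiently large $t$.
\end{enumerate}
\end{thm}

The idea is to encode the state by a sequence of hidden digits. The disturbance keeps adding digits at a fine scale, and the dynamics slowly magnifies them. The model and the measurements together determine every digit. However, the model reveals a digit only in a region of relative volume about $\kappa^{-n}$, and that region can be located only after the preceding digits are known.

The proof uses three lemmas and the parameters
\[
g=1+\frac1n,\qquad a=\frac{g^3}{\kappa},\qquad \theta=\frac{a}{2(n+1)},\qquad \alpha=\frac{\ln g}{\ln(1/\theta)},\qquad M=16n^2.
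\]
Condition \eqref{eq:small} implies $\kappa^n>330>e^3\ge g^{3n}$. Consequently $a<1$ and $\theta<1/4$, and
\begin{equation}\label{eq:pars}
a-2\theta=\frac ag,\qquad a^n\le e^3\kappa^{-n},\qquad \frac1{2n\ln(4n\kappa)}\le\alpha\le1,\qquad\theta^\alpha=\frac1g.
\end{equation}

\subsection{Nested digits}

Given digits $d_1,d_2,\ldots\in B(0,1)$, set $\zeta_0=0$ and, for $k\ge1$,
\[
\zeta_k=\sum_{i=1}^k\theta^{i-1}d_i,\qquad N_k=B(\zeta_k,a\theta^{k-1}),\qquad P_k=B(\zeta_k,2\theta^k).
\]
Since $|\zeta_{k+1}-\zeta_k|\le\theta^k$ and $2\theta<a<1$, these balls are nested:
\begin{equation}\label{eq:nest}
N_{k+1}\subset P_k\subset N_k\subset B(0,1+a).
\end{equation}
Fix a nonincreasing $C^\infty$ function $\varphi$ that equals $1$ on $[0,2\theta]$, vanishes on $[a,\infty)$, and satisfies $|\varphi'|\le g^2/a$. Such a function exists because $1/(a-2\theta)=g/a<g^2/a$. For $J\ge0$, define
\[
\psi_k(\xi)=\varphi\Big(\frac{|\xi-\zeta_k|}{\theta^{k-1}}\Big),\qquad F_J=\sum_{k=1}^J\theta^{k-1}\psi_k\,d_k,\qquad s_J=\sum_{k=1}^J\theta^{k-1}\psi_k.
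\]

\begin{lem}\label{lem:digits}
The maps $F_J$ and $s_J$ are smooth and vanish outside $N_1$. They satisfy $|F_J|\le s_J\le2$, $|\nabla s_J|\le g^2/a$, and
\begin{equation}\label{eq:dom}
|F_J(\xi)-F_J(\xi')|\le|s_J(\xi)-s_J(\xi')|\qquad\text{for all }\xi,\xi'.
\end{equation}
Moreover, $F_J(\zeta_J)=\zeta_J$, and $s_J(\zeta_J)=\sum_{k=1}^J\theta^{k-1}$ does not depend on the digits.
\end{lem}
\begin{IEEEproof}
Smoothness, the support and the bounds on the values are immediate. The gradient of $\theta^{k-1}\psi_k$ has norm at most $g^2/a$ and vanishes outside $N_k\setminus P_k$. These sets are pairwise disjoint by \eqref{eq:nest}, which proves the gradient bound.

By \eqref{eq:nest} again, $\psi_{k+1}(\xi)>0$ implies $\psi_k(\xi)=1$. So the vector $(\psi_k(\xi))_{k\le J}$ consists of ones, then at most one entry in $(0,1)$, then zeros. Any two such vectors are ordered componentwise. The differences $\psi_k(\xi)-\psi_k(\xi')$ are therefore all nonnegative or all nonpositive, and \eqref{eq:dom} follows from $|d_k|\le1$.

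Finally, $\zeta_J\in P_k$ for every $k\le J$, so $\psi_k(\zeta_J)=1$ for these $k$.
\end{IEEEproof}

\subsection{The system}

We place a magnified copy of this construction in each of the balls
\[
D_t=B(Mg^t\mathbf e_1,2g^t),\qquad t=0,1,\dots.
\]
A point $x\in D_t$ has the \emph{local coordinate} $\xi=g^{-t}x-M\mathbf e_1$. With $J_t=\lceil\alpha t\rceil$, define
\[
\Phi(x)=g^{t+1}F_{J_t}(\xi),\qquad\sigma(x)=g^{t+1}s_{J_t}(\xi)\qquad(x\in D_t),
\]
and set $\Phi=0$ and $\sigma=0$ elsewhere. Lemma~\ref{lem:stairs} in the Appendix shows that the balls are disjoint. It also provides two smooth nondecreasing functions $b_1,b_2$ on $\R$, independent of the digits, such that
\begin{align*}
b_1'&\le g^3, & b_1&=Mg^{t+2}\ \text{ on }\ I_t=[(M-2)g^t,\,(M+2)g^t],\\
b_2'&\le1, & b_2&=Mg^{t+1}\ \text{ on }\ I_t'=[Mg^{t+2}-2g^{t+1},\,Mg^{t+2}+2g^{t+1}].
\end{align*}
Note that $x\in D_t$ implies $x^{(1)}\in I_t$. The system is
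\begin{equation}\label{eq:hard}
f(x)=b_2\big(b_1(x^{(1)})\big)\mathbf e_1+\Phi(x),\qquad H(x)=\big(b_1(x^{(1)}),\,\sigma(x)\big),\qquad h=H/\kappa.
\end{equation}

\begin{lem}\label{lem:system}
For every choice of digits, the maps \eqref{eq:hard} are $C^\infty$, have bounded derivatives of every positive order, and satisfy part a) of Theorem~\ref{thm:lower}. The sequence
\begin{equation}\label{eq:traj}
x_t=g^t(M\mathbf e_1+\zeta_{J_t})
\end{equation}
satisfies $f(x_t)=gx_t$ and is a trajectory with $x_0=M\mathbf e_1$ and $|w_t|\le3$. Its outputs $h(x_t)$ do not depend on the digits.
\end{lem}
\begin{IEEEproof}
\emph{Regularity.} The maps $\Phi$ and $\sigma$ vanish near the boundary of each $D_t$, so they are smooth. On $D_t$, the $j$th derivative of the term with index $k\le J_t$ is bounded by a constant, independent of $t$ and $k$, times $(g^t\theta^{k-1})^{1-j}$. Here $g^t\theta^{k-1}\ge1$, because $k-1<\alpha t$. At each point, at most one term has nonzero derivatives. Together with Lemma~\ref{lem:stairs}, this bounds all derivatives of positive order.

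On $D_t$ we have $b_1'(x^{(1)})=0$ and $|\nabla\sigma|\le g^3/a=\kappa$. Outside the balls we have $\nabla\sigma=0$ and $|b_1'|\le g^3<\kappa$. Hence $H$ is $\kappa$-Lipschitz and $h$ is $1$-Lipschitz.

\emph{Detectability.} We show that $|f(x)-f(x')|\le|H(x)-H(x')|$. Let $u$ and $u'$ be the first components of $H(x)$ and $H(x')$. If neither point lies in one of the balls, the claim follows from $|b_2'|\le1$. Otherwise we may assume $x\in D_t$, so that $u$ is the midpoint of $I_t'$.

Suppose that $u'\in I'_t$. Then $b_2(u)=b_2(u')$, and $x'$ lies either in $D_t$ or in none of the balls. In both cases Lemma~\ref{lem:digits} gives $|\Phi(x)-\Phi(x')|\le|\sigma(x)-\sigma(x')|$, as required.

Suppose that $u'\notin I_t'$. The segment between $u$ and $u'$ then contains half of $I_t'$. On that half $b_2$ is constant, and its length is $2g^{t+1}\ge|\Phi(x)|$. If $x'\in D_{t'}$, the segment also contains half of the disjoint interval $I'_{t'}$, of length at least $|\Phi(x')|$. If $x'$ lies in no ball, then $\Phi(x')=0$. Therefore
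\[
|b_2(u)-b_2(u')|\le|u-u'|-|\Phi(x)|-|\Phi(x')|,
\]
and so $|f(x)-f(x')|\le|u-u'|$.

It follows that $f$ is $\kappa$-Lipschitz and that \eqref{eq:ioss} holds with $\gamma_w=0$ and $\gamma_v=\kappa$.

\emph{Trajectory.} The point $x_t$ lies in $D_t$ and has local coordinate $\zeta_{J_t}$. By Lemma~\ref{lem:digits}, $f(x_t)=gx_t$, and $H(x_t)$ does not depend on the digits. Finally,
\[
|w_t|=g^{t+1}|\zeta_{J_{t+1}}-\zeta_{J_t}|\le\frac{g^{t+1}\theta^{J_t}}{1-\theta}\le\frac{4g}{3}\le3.
\]
\end{IEEEproof}

\subsection{The cost of finding the digits}

From now on, the digits are independent and uniformly distributed in $B(0,1)$. A point \emph{hits level $k$} if it lies in some $D_t$ and its local coordinate belongs to $N_k$. The definition covers all $t$, so it accounts for queries in regions that the state has already left or will visit only later.

\begin{lem}\label{lem:count}
Let $Q,J\ge1$. Consider a deterministic adaptive strategy that makes at most $Q$ queries to \eqref{eq:hard} and has no other information about the digits. The probability that one of its queries hits level $J$ is at most
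\[
\binom{Q+J-1}{J}a^{nJ}\le\Big(\frac{e\,a^n(Q+J)}{J}\Big)^J.
\]
\end{lem}
\begin{IEEEproof}
Suppose that level $J$ is hit, and let $j_k$ be the index of the first query that hits level $k$. By \eqref{eq:nest}, $1\le j_1\le\dots\le j_J\le Q$. There are $\binom{Q+J-1}{J}$ such sequences. Fix one of them, and let $\mathcal E$ be the event that it occurs.

For $k\le J$, consider the truncated model obtained from \eqref{eq:hard} by deleting all terms $\psi_i$ with $i\ge k$. It depends only on $d_1,\dots,d_{k-1}$. Let $X_k$ be the $j_k$th query of the strategy when it is run against the truncated model. If no such query is made, let $X_k=0$, which hits no level. Then $X_k$ is a measurable function of $d_1,\dots,d_{k-1}$.

The set $N_k$ is closed and contains the supports of all deleted functions $\psi_i$. So the full and the truncated model agree in a neighborhood of every point that does not hit level $k$, and they answer a query at such a point identically. On $\mathcal E$, the two runs therefore coincide up to the choice of the $j_k$th query. In particular, on $\mathcal E$ the point $X_k$ hits level $k$ for every $k\le J$.

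Given $d_1,\dots,d_{k-1}$, the point $X_k$ can hit level $k$ only if it has a local coordinate $\xi$ and
\[
d_k\in B\big(\theta^{1-k}(\xi-\zeta_{k-1}),\,a\big).
\]
This has conditional probability at most $a^n$. Integrating successively over $d_J,\dots,d_1$ gives $\Pr(\mathcal E)\le a^{nJ}$. Summing over the sequences completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
First let $\bar w=3$. Run the estimator on \eqref{eq:hard} and \eqref{eq:traj}, with $\bar x_0=M\mathbf e_1$ and $v_t=0$. Parts a) and b) hold by Lemma~\ref{lem:system}. The prior and the measurements do not depend on the digits. For each value of the random seed, the estimator is thus a strategy to which Lemma~\ref{lem:count} applies.

Fix $t\ge1$ and put $J=\lceil\alpha t/2\rceil\le J_t$. Regard $\hat x_t$ as one more query, so that $Q=q_0+qt+1$. Let $\mathcal A_t$ be the event
\[
|x_t-\hat x_t|\le(a/g)\,g^{t/2}.
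\]
We have $\theta^{J-1}\ge g^{-t/2}$ and $a/g=a-2\theta$. On $\mathcal A_t$, the point $g^{-t}\hat x_t-M\mathbf e_1$ is therefore within $(a-2\theta)\theta^{J-1}$ of $\zeta_{J_t}\in P_J$. It follows that this point lies in $N_J$, so $\hat x_t$ hits level $J$. By Lemma~\ref{lem:count}, averaged over the seed,
\[
\Pr(\mathcal A_t)\le\big(e\,a^n(1+Q/J)\big)^J.
\]
As $t\to\infty$, we have $Q/J\to2q/\alpha$. By \eqref{eq:pars} and \eqref{eq:small},
\[
e\,a^n\Big(1+\frac{2q}\alpha\Big)\le\frac{3e^4q}{\alpha\kappa^n}\le\frac{6e^4}{330}<1.
\]
Since $J\ge\alpha t/2$, the probabilities $\Pr(\mathcal A_t)$ are summable. By the Borel--Cantelli lemma, almost surely only finitely many $\mathcal A_t$ occur. By Fubini's theorem, there is one fixed sequence of digits for which this holds for almost every seed. For that sequence, almost surely $|x_t-\hat x_t|>(a/g)g^{t/2}$ for all large $t$, which implies c).

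For general $\bar w$, put $\tau=\bar w/3$ and use the maps $\tau f(x/\tau)$ and $\tau h(x/\tau)$ with the trajectory $\tau x_t$. This preserves a). An estimator for the rescaled systems yields one for the original systems with the same budget. The lower bound on the error is multiplied by $\tau$, so c) still holds.
\end{IEEEproof}

Combining Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the main result.

\begin{thm}[Complexity of robustly stable estimation]\label{thm:main}
Let $n\ge1$, $L\ge\kappa\ge1$, $c\ge1$ and $\lambda\in(0,1)$. For the class $\cS_n(\kappa,L,c,\lambda)$,
\[
\frac{\kappa^n}{330\,n\ln(4n\kappa)}\ <\ q^*_{\rm b}\ \le\ q^*_{\rm e}\ \le\ C_1\,n^{7/2}\Big(\frac{\ln(8n\kappa cL)}{1-\lambda}\Big)^{3}\kappa^n .
\]
\end{thm}

For fixed constants, the two bounds differ by a factor polynomial in $n$. This proves \eqref{eq:law} for $\kappa\ge1$, whether stability means bounded error, RGAS or RGES. For fixed $n$, $c$, $\lambda$ and $L=\kappa\to\infty$, the bounds differ by a power of $\ln\kappa$. The result is therefore also sharp, up to logarithms, in each fixed dimension.

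\section{Examples}\label{sec:examples}

\subsection{Systems with condition number below one}

Let $\kappa<1$, and simulate the model by $\hat x_0=\bar x_0$ and $\hat x_{t+1}=f(\hat x_t)$. Write $E_t=|x_t-\hat x_t|$, and choose $j\ge1$ with $c\lambda^j+\kappa<1$. We have $\gamma_w<1$ and $\gamma_v\le\kappa$, and $h$ is $1$-Lipschitz. So \eqref{eq:ioss} gives, for $t\ge j$,
\[
E_t\le(c\lambda^j+\kappa)\max_{t-j\le\tau<t}E_\tau+2\|\boldsymbol w_{t-j:t-1}\|.
\]
For $t<j$, Lipschitz continuity gives $E_t\le L^j(E_0+j\|\boldsymbol w_{0:t-1}\|)$. Iterating the first inequality shows that the simulation is RGES. Hence $q^*_{\rm b}=q^*_{\rm e}=1$, which completes the proof of \eqref{eq:law}. The cost thus turns from constant to exponential exactly as $\kappa$ passes through $1$.

\subsection{Linear dynamics with a nonlinear sensor}

The dynamics \eqref{eq:hard} is strongly nonlinear. The same obstruction occurs for linear, barely unstable dynamics whose state is determined by a single noise-free measurement.

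\begin{cor}\label{cor:linear}
Let $n$, $\kappa$, $\bar w$ and the estimator's budget be as in Theorem~\ref{thm:lower}. Then parts b) and c) of that theorem hold for some system in $\cS_n(2\kappa+4,2,c,\lambda)$ of the form
\[
x_{t+1}=(1+1/n)x_t+w_t,\qquad y_t=\tilde h(x_t)\in\R^{n+2},
\]
where $\tilde h$ is smooth and $|x-x'|/(2\kappa+4)\le|\tilde h(x)-\tilde h(x')|\le|x-x'|$.
\end{cor}
\begin{IEEEproof}
With $f$ and $H$ from \eqref{eq:hard}, let
\[
\tilde h(x)=\frac{\big(gx-f(x),\,H(x)\big)}{\sqrt2\,(\kappa+2)}.
\]
Both blocks of the numerator are $(\kappa+2)$-Lipschitz, so $\tilde h$ is $1$-Lipschitz. Write $\Delta$ for the difference of values at two points. Since $|\Delta f|\le|\Delta H|$,
\[
g|\Delta x|\le|\Delta(gx-f)|+|\Delta H|\le(2\kappa+4)|\Delta\tilde h|.
\]
This proves the bounds on $\tilde h$ and membership in the class, with $\gamma_w=0$. Because $f(x_t)=gx_t$, the sequence \eqref{eq:traj} is a trajectory of the new system with the same disturbances, and the first block of its output is zero. Each measurement of the new system can be computed from one of \eqref{eq:hard}, and the same is true of each query. The proof of Theorem~\ref{thm:lower}, including the rescaling, therefore applies.
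\end{IEEEproof}

Consequently, for any $L\ge2$ and $\kappa>6$, the base of the exponential cost of $\cS_n(\kappa,L,c,\lambda)$ lies between $(\kappa-4)/2$ and $\kappa$.

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:lower} places no restriction on the design of the estimator. In the setting of Theorem~\ref{thm:main}, it shows that no choice of cost function, horizon or $\mathcal K$ function in a suboptimality condition can lower the base $\kappa$ while preserving RGAS on the whole class. It also shows that the extra assumptions in \cite{Wynn,SM,SWM,Ales25} cannot simply be replaced by exponential detectability. A robustly stable auxiliary observer, for instance, cannot in general be implemented with a smaller budget from evaluations of the model. In the other direction, Theorem~\ref{thm:upper} shows that exponential detectability alone supports a global guarantee with a fixed amount of work per sample.

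The scope of the results should be kept in mind. The lower bound is a worst-case statement about a class, and a particular system may be much easier. It does not apply to methods that use more than pointwise evaluations, such as those exploiting a formula for the model. Its proof uses an unbounded trajectory, and we make no claim for compact state sets. The exact base is attained by systems with $\gamma_w=0$ and is proved for $L\ge\kappa$. For $2\le L<\kappa$, Corollary~\ref{cor:linear} leaves a gap of about a factor of two in the base when $\kappa$ is large.

The upper bound counts queries in exact arithmetic. A direct implementation also stores $O(T|\cN|)$ points, makes $O(ST|\cN|^2)$ distance comparisons per sample, and needs the set $\cN$, which is fixed offline. It is practical only when $\kappa^n$ is moderate. State constraints, non-additive disturbances and nonlinear gains are not treated.

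\section{Conclusion}\label{sec:conclusion}

We determined the number of model evaluations per sample that robust stability requires in the worst case, for globally Lipschitz, exponentially detectable systems with additive disturbances and linear gains. For $L\ge\kappa\ge1$ it is $\kappa^n$, up to a factor polynomial in $n$ when the other constants are fixed. With that budget, a suboptimal MHE is robustly globally exponentially stable. With a polynomial factor less, every estimator diverges on some smooth system of the class. An open problem is to identify structure under which $n$ can be replaced by a smaller quantity, such as the number of unstable or nonlinear directions.

\section*{Appendix: A Supporting Lemma and Its Proof}

\begin{lem}\label{lem:stairs}
Let $g=1+1/n$ and $M=16n^2$. The intervals $I_t$, $t\ge0$, of Section~\ref{sec:lower} are pairwise disjoint, and so are the intervals $I_t'$. There are nondecreasing $C^\infty$ functions $b_1,b_2:\R\to\R$, with bounded derivatives of every positive order, such that $b_1'\le g^3$, $b_2'\le1$, $b_1=Mg^{t+2}$ on $I_t$, and $b_2=Mg^{t+1}$ on $I'_t$.
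\end{lem}
\begin{IEEEproof}
Put $\delta=1/n$, so that $M\delta^2=16$ and $g\le2$. The gap between $I_0$ and $I_1$ has length $M\delta-4-2\delta>0$, and $b_1$ must rise by $g^2M\delta$ across it. The mean slope is less than $g^3$, because $g(4+2\delta)\le12<M\delta^2$. The gap between $I_0'$ and $I_1'$ has length $g(gM\delta-2g-2)>0$, and $b_2$ must rise by $gM\delta$ across it. The mean slope is less than $1$, because $2g+2\le6<M\delta^2$. Since $I_{t+1}=gI_t$ and $I'_{t+1}=gI_t'$, disjointness follows.

The inequalities on the mean slopes are strict. Each first gap can therefore be bridged by a smooth nondecreasing function that obeys the slope bound and is constant near both ends. Extend it as a constant to the left, and to the right by the rule $b_i(gu)=g\,b_i(u)$. This gives the prescribed values. On the gap with index $t$, the $j$th derivative is scaled by $g^{t(1-j)}\le1$, which proves the bounds on the derivatives.
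\end{IEEEproof}

\end{document}
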